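# Alias-Free Clocks for Identification-Based Adaptive Internal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification-based regulator learns its internal model from samples taken at the ticks of a clock, and a bad clock can hide the exogenous signal from it. This paper determines which clocks, with gaps bounded above and away from zero, never do so. We consider Lipschitz exosystems on compact invariant sets and signals of finite type, a class that contains every analytic output of an analytic exosystem. A clock preserves persistence of excitation for all such signals if and only if every nonempty closed invariant set of limit patterns of its gaps has infinite upper box dimension. Periodic clocks and clocks with i.i.d. gaps fail this test, while an explicit almost periodic clock passes it at any mean rate. For nondegenerate signals, $K$ harmonics suffice when the minimal sets of the exosystem have Hausdorff dimension below $K+1$, and this threshold is sharp. For analytic data, a clock with one state suffices. As an application, for minimum-phase plants and regressors of finite type, we bound the error of a least-squares regulator with large observer gain by the regularized error of the best model in its model set.

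## I. Introduction

We study the sampling clock in the adaptive output regulation of nonlinear plants

$$\dot z=f(w,z,x),\qquad \dot x=Ax+B\big(q(w,z,x)+b(w,z,x)u\big),\qquad y=x_1,\tag{1}$$

where $(A,B)$ is a chain of $r$ integrators and $w$ is produced by an unknown exosystem

$$\dot w=s(w),\qquad w\in W\subset\mathbb R^{n_w}.\tag{2}$$

The goal is to make $\limsup_{t\to\infty}|y(t)|$ small, and zero if possible. Input and output are taken scalar to lighten the notation.

Bin, Bernard and Marconi [1] solve this problem approximately by combining the nonlinear Luenberger internal model of [2], the extended observer of [3], and a discrete-time identifier. They bound $y$ by the error that the identified model makes *at all times*. The model, however, is fitted only *at the ticks of a clock*. In [1] the clock is left to the designer, with the observation that it affects both the data and the excitation assumption, and that no choice stands out as the best. The choice matters. In Section VI the model set contains an exact internal model, and yet a periodic or random clock prevents asymptotic regulation at every observer gain.

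Fast sampling is the usual remedy, but it requires a bound on the speed of signals that are unknown. We therefore ask: *can a clock be chosen once, at an arbitrarily slow rate, and be good for every exosystem? If so, which clocks have this property?*

We answer both questions for Lipschitz exosystems and signals of finite type (Definition 1). The answer reverses the internal model principle. The regulator should contain a model of the exosystem, whereas no exosystem should be able to contain a model of the clock. We show that this is exactly a dimension condition on the gaps between ticks, and we construct clocks that meet it.

Section II gives the assumptions and reviews earlier work. Section III describes the clock and the identifier. Section IV states the main result, which is proved in Section VII. Section V constructs clocks, and Section VI contains an example.

*Notation:* $\mathbb S^{p-1}$ is the unit sphere of $\mathbb R^p$, and $\dim_H$ is Hausdorff dimension. A minimal set is a nonempty compact invariant set with no proper subset of the same kind. A vector signal $v(t)$ is persistently exciting (PE) if $\int_t^{t+T'}vv^\top\succeq cI$ for some $T',c>0$ and all $t\ge0$. A sequence $v_j$ is PE if $\sum_{i=j}^{j+N-1}v_iv_i^\top\succeq cI$ for some $N,c>0$ and all $j\ge0$.

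## II. The Framework

### A. Standing Assumptions

**A1)** *The map $s$ is locally Lipschitz near $W$, and $W$ is compact and invariant in forward and backward time.*

An *exosystem* is any system (2), of any dimension, that satisfies A1. Its solutions are those lying in $W$. We write $\Phi_t$ for its flow and set $Lg(w):=\frac{d}{dt}g(\Phi_tw)|_{t=0}$.

**Definition 1.** A function $g:W\to\mathbb R$ is of *finite type* if, for some $m\ge1$, the functions $g,Lg,\dots,L^mg$ exist and are Lipschitz on $W$, and

$$L^mg=c_0\,g+c_1\,Lg+\dots+c_{m-1}L^{m-1}g\tag{3}$$

with Lipschitz coefficients $c_k:W\to\mathbb R$. A map $\phi:W\to\mathbb R^p$ is of finite type if $\theta^\top\phi(w)$ is of finite type for the exosystem $\dot w=s(w)$, $\dot\theta=0$ on $W\times\mathbb S^{p-1}$. A *signal of finite type* is such a function or map evaluated along a solution. ◁

Relations of the form (3) are known in output regulation as generalized immersions [4]. The following lemma, proved in Appendix A, shows that they are common.

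**Lemma 1.** *A function $g$ is of finite type in each of the following cases.*

1. *Both $s$ and $g$ are real analytic near $W$. The $c_k$ can then be taken analytic near $W$.*
2. *For some $m$, the functions $g,\dots,L^mg$ are Lipschitz and $g,\dots,L^{m-1}g$ have no common zero in $W$.* ◁

Some restriction on $g$ is unavoidable, since every clock fails against some function with flat zeros (Remark 4).

The remaining assumptions are needed only for the application to regulation. The first collects those of [1].

**A2)** *The map $f$ is locally Lipschitz, and $q,b$ have locally Lipschitz derivatives. A $C^1$ map $z^\star$ satisfies $Lz^\star(w)=f(w,z^\star(w),0)$ near $W$. The $(w,z)$-subsystem is input-to-state stable (ISS) from $x$, relative to the graph of $z^\star$ over $W$, with locally Lipschitz gain. A known $\mathbf b\neq0$ satisfies $\sup|(b-\mathbf b)\mathbf b^{-1}|<1$.*

Let $(F,G)$ be the controllable pair, with $F$ Hurwitz, of the internal model unit in [1]. The ideal input and the ideal state of this unit are

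$$u^\star(w):=-\frac{q(w,z^\star(w),0)}{b(w,z^\star(w),0)},\qquad \tau(w):=\int_0^\infty e^{Ft}Gu^\star(\Phi_{-t}w)\,dt .$$

On the graph $\widehat W$ of $\tau$, the equations

$$\dot w=s(w),\qquad\dot\eta=F\eta+Gu^\star(w)\tag{4}$$

define an exosystem. The identifier approximates $u^\star$ by models $\theta^\top\sigma(\eta)$ with $\theta\in\mathbb R^{n_\theta}$. We set $\phi:=\sigma\circ\tau$ and define the prediction error $\varepsilon(\theta,w):=u^\star(w)-\theta^\top\phi(w)$.

**A3)** *The regressor $\sigma$ has a locally Lipschitz derivative, and $\sigma(\eta)$ is of finite type for (4).*

By Lemma 1, A3 holds whenever $s$, $u^\star$ and $\sigma$ are analytic. No smoothness of $\tau$ is required.

### B. Previous Approaches

Between ticks, the regulator of [1] reads

$$\begin{aligned}\dot\eta&=F\eta+Gu,\qquad u=\mathbf b^{-1}\operatorname{sat}\big(\kappa(\hat x)-\hat\sigma\big),\\ \dot{\hat x}&=A\hat x+B(\hat\sigma+\mathbf bu)+\Lambda(\ell)H(y-\hat x_1),\\ \dot{\hat\sigma}&=-\mathbf b\,\psi(\theta,\eta,u)+\ell^{r+1}H_{r+1}(y-\hat x_1).\end{aligned}\tag{5}$$

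Here $\psi$ is a saturated version of $\theta^\top\sigma'(\eta)(F\eta+Gu)$ and $\ell$ is the observer gain. The stabilizer $\kappa$, the saturations and the matrices are designed as in [1, Sec. III]. At each tick the identifier performs an update $\xi^+=\varphi(\xi,\eta,u)$, $\theta^+=\vartheta(\xi)$.

Let $(\xi^\star,\theta^\star)$ be a response of the identifier to the ideal data $(\tau(w),u^\star(w))$. Suppose that:

- $\xi^\star$ stays in a fixed compact set;
- $\xi-\xi^\star$ is ISS with respect to errors in the data, with locally Lipschitz gain;
- $|\vartheta(\xi)-\vartheta(\xi^\star)|\le c|\xi-\xi^\star|$ for all $\xi$ and all $\xi^\star$ in that compact set.

These give the stability and regularity items of the identifier requirement in [1]. Its optimality item is met trivially by choosing a constant cost. Under A1 and A2, Theorem 1 of [1] then states that, for prescribed compact sets of initial conditions and all large $\ell$, the closed-loop solutions are bounded and satisfy

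$$\limsup_{t\to\infty}|y(t)|\le\alpha\limsup_{t\to\infty}|\varepsilon(\theta^\star(t),w(t))|.\tag{6}$$

The constant $\alpha$ and the threshold on $\ell$ depend on the identifier. The right-hand side of (6) is not compared in [1] with the error of the best model.

The loss of information caused by sampling has mostly been studied as a question of observability. For linear systems, see [5] for periodic sampling and [6], [7] for irregular sampling. For nonlinear systems, sufficiently fast sampling preserves observability or identifiability under suitable hypotheses [8], [9].

The closest results are due to Aeyels [10] and Sontag [11]. The first shows that $2n+1$ samples determine the state of a generic $n$-dimensional system. The second shows that, for an analytic system with $n$ parameters, $2n+1$ generic sampling times distinguish all distinguishable parameters. In the first case the exceptional systems depend on the sampling times, and in the second the exceptional times depend on the system.

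Schedules that do not depend on the signal are known in linear settings. Examples are random alias-free sampling for spectral estimation [12], universal sampling sets for spectra of small measure [13], [14], and universal time sets for orbits of positive operators [15].

### C. Contribution of the Paper

We characterize the schedules that work simultaneously for all signals of finite type. There is no bound on dimension or bandwidth, there are no exceptional systems, and the estimate is linear and uniform over all windows of consecutive samples. To our knowledge, even the existence of such a schedule was not known for analytic nonlinear systems. In exchange, the number of samples depends on the system, and not only on its dimension as in [10], [11].

Two techniques are borrowed. Passing from uniqueness to stability through limits of translates is Beurling's method [16]. The multiscale block coding in the converse is in the spirit of symbolic extensions [17]. That converse produces a Lipschitz differential equation from a box-counting bound alone. This is possible because we seek an extension of the given dynamics, rather than an embedding as in [18].

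## III. The Clock and the Identifier

### A. The Clock Subsystem

A *clock* is a sequence $0=t_0<t_1<\cdots$ whose gaps $T_j:=t_{j+1}-t_j$ lie in some interval $[\underline T,\overline T]$ with $\underline T>0$. Its *hull* $\mathcal H$ is the set of all $a\in\mathbb R^{\mathbb Z}$ for which there are $j_k\to\infty$ such that $T_{j_k+i}\to a_i$ for every $i\in\mathbb Z$.

Let $S$ be the shift, $(Sa)_i=a_{i+1}$. A *pattern set* is a nonempty set $X\subseteq J^{\mathbb Z}$, where $J\subset(0,\infty)$ is a compact interval, that is closed in the product topology and satisfies $SX=X$. The hull is a pattern set. A pattern $a$ has ticks defined by $t_0(a):=0$ and $t_{i+1}(a)-t_i(a)=a_i$.

Let $X_n:=\{(a_0,\dots,a_{n-1}):a\in X\}$ be the set of windows of length $n$, with the maximum norm. Let $P(X,n)$ be the least number of sets of diameter at most $2^{-n}$ that cover $X_n$.

**Definition 2.** A pattern set $X$ is *finite-dimensional* if $P(X,n)\le e^{cn}$ for some $c$ and all $n\ge1$. A clock is *rich* if its hull contains no finite-dimensional pattern set. ◁

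Equivalently, $X$ is finite-dimensional when it has finite upper box dimension in the metric $\sup_i2^{-|i|}|a_i-a_i'|$. The familiar clocks are not rich:

- If the gaps take $Q<\infty$ values, then $P(\mathcal H,n)\le Q^n$. This covers periodic patterns and Sturmian sequences.
- If the gaps are i.i.d., then almost surely $\mathcal H$ contains a constant sequence, by the Borel–Cantelli lemma.
- If the gaps are a Lipschitz output of a Lipschitz recursion on a compact subset of a Euclidean space, then $\mathcal H_n$ lies in an $e^{cn}$-Lipschitz image of that set. Hence $\mathcal H$ is finite-dimensional.

### B. The Identifier

Fix a forgetting factor $\mu\in(0,1)$ and a matrix $\Omega\succeq0$. The least-squares cost of [1] is

$$\mathcal J_j(\theta):=\sum_{i=0}^{j-1}\mu^{j-1-i}\varepsilon(\theta,w(t_i))^2+\theta^\top\Omega\theta .$$

We use the associated identifier in the form

$$\xi_1^+=\mu\xi_1+\sigma(\eta)\sigma(\eta)^\top,\qquad \xi_2^+=\mu\xi_2+\sigma(\eta)u,\qquad\theta^+=[\xi_1+\Omega]_\epsilon^{-1}\xi_2.\tag{7}$$

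Here $[M]_\epsilon$ is obtained from the symmetric matrix $M$ by raising to $\epsilon>0$ every eigenvalue below $\epsilon$. When $\Omega=0$ we use the following assumption, which does not involve the clock.

**A4)** *The nonzero eigenvalues of $\mathcal G(w):=\int_0^1\phi(\Phi_tw)\phi(\Phi_tw)^\top dt$ are bounded away from zero, uniformly in $w\in W$.*

Under A3, this holds automatically if $W$ is minimal. Indeed, by (3), a signal of finite type that vanishes on an interval vanishes identically. Hence $\ker\mathcal G(w)$ equals $\mathcal N:=\{\theta:\theta^\top\phi=0\text{ on }W\}$ for every $w$, and A4 follows by continuity.

## IV. Main Result

**Theorem 1.** *For any clock, the following are equivalent.*

1. *The clock is rich.*
2. *For every exosystem and every function $g$ of finite type, there exist $N\in\mathbb N$ and $C,\lambda>0$ such that*
$$|g(w(t))|\le Ce^{\lambda|t-t_j|}\max_{j\le i<j+N}|g(w(t_i))|\tag{8}$$
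*for all solutions $w$, all $j\ge0$ and all $t\in\mathbb R$.*
3. *No nonzero signal of finite type vanishes on arbitrarily long runs of consecutive ticks.*
4. *Whenever a signal of finite type is PE, so is the sequence of its samples.* ◁

Theorem 1 is proved in Section VII. Rich clocks exist at every rate. If $p_k$ is the $k$-th prime, Proposition 1 below shows that

$$t_j=jT+\delta\sum_{k\ge1}2^{-k}\sin\!\big(j/\sqrt{p_k}\big)\tag{9}$$

is rich for all $T>0$ and $0<\delta\le T/4$.

The consequence for regulation, proved in Appendix C, involves the regularized error of the best model,

$$e^\circ(\Omega):=\inf_\theta\Big(\max_{w\in W}\varepsilon(\theta,w)^2+\theta^\top\Omega\theta\Big)^{1/2}.$$

**Theorem 2.** *Assume A1–A3 and fix $\mu\in(0,1)$. Let the clock be rich or, more generally, let it satisfy (8) for the function $\theta^\top\sigma(\eta)$ on $\widehat W\times\mathbb S^{n_\theta-1}$. Then there are $N$ and $C_0$, independent of $\Omega$, with the following properties.*

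1. *For every solution $w$, every $j\ge N$ and every minimizer $\theta_j$ of $\mathcal J_j$,*
$$|\varepsilon(\theta_j,w(t))|\le C_0\,e^\circ(\Omega)\qquad\text{for all }t\in[t_j,t_{j+1}].$$
2. *Suppose that $\Omega\succ0$, or that $\Omega=0$ and A4 holds. Prescribe compact sets of initial conditions, take $\epsilon$ small enough, and then take $\ell$ large enough. The solutions of (1), (2), (5), (7) are bounded and, with $\alpha$ as in (6),*
$$\limsup_{t\to\infty}|y(t)|\le\alpha\,C_0\,e^\circ(\Omega).$$
*In particular, if $\Omega=0$ and the model set contains an exact model, then $y(t)\to0$.* ◁

**Remark 1.** Take an analytic exosystem with an analytic output $h$, and apply (8) to $h(w)-h(w')$ on $W\times W$. With a rich clock, any $N$ consecutive samples then distinguish every pair of states that is distinguishable in continuous time. Thus the single schedule (9) preserves observability for all analytic systems on compact invariant sets. ◁

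**Remark 2.** Only the clock is universal. The constants $N$ and $C$ come from a compactness argument and depend on the exosystem and on $g$. So do the admissible values of $\epsilon$ and $\ell$. For a given exosystem and $g$, the bound (13) below, and hence (8), survives small displacements of the ticks with a change of constant. The series (9) can therefore be truncated and rounded, to an accuracy that depends on the problem. ◁

## V. On the Design of Clocks

### A. Almost Periodic Clocks

Let $1\le K\le\infty$ and consider

$$t_j=jT+\sum_{k=1}^K\delta_k\sin(j\omega_k),\qquad\delta_k>0,\qquad\sum_k\delta_k\le T/4,\tag{10}$$

where $\omega_k\in(0,\pi)$ and $\pi,\omega_1,\omega_2,\dots$ are linearly independent over $\mathbb Q$. The gaps lie in $[T/2,3T/2]$. The clock (9) has this form, because the numbers $1/\sqrt{p_k}$ are algebraic and rationally independent, while $\pi$ is transcendental.

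Call $g$ *nondegenerate* if it vanishes identically along no solution. The next result is proved in Appendix D.

**Proposition 1.** *Consider the clock (10).*

1. *If $K=\infty$, it is rich.*
2. *If $K<\infty$, then (8) holds for every nondegenerate $g$ of finite type, provided that every minimal set $M\subseteq W$ has $\dim_HM<K+1$.*
3. *This threshold is sharp. For $K<\infty$ there is an analytic exosystem on a minimal torus of dimension $K+1$, with a nondegenerate analytic $g$ that vanishes at all ticks along some solution.* ◁

The number of harmonics needed in Theorem 2 does not depend on the number of parameters, because $\theta$ is constant on each minimal set of $\widehat W\times\mathbb S^{n_\theta-1}$. Moreover, $\tau$ is Lipschitz when the eigenvalues of $F$ have real parts below $-\operatorname{Lip}(s|_W)$. In that case $K=n_w$ suffices for every regressor that satisfies A3 and has linearly independent components along each solution.

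If $W$ is minimal, the independence condition can be dropped by restricting $\theta$ to $\mathcal N^\perp$. If $W$ is a periodic orbit, so is $\widehat W$, and $K=1$ suffices for any $F$.

### B. A One-State Clock for Analytic Data

A finite-dimensional Lipschitz generator never produces a rich clock. Against analytic exosystems, however, roughness can replace dimension. Let $T,\delta>0$, let $\omega$ be irrational, and set

$$T_j=T+\delta\rho(j\omega),\qquad\rho(x):=\sum_{k\ge1}k^{-3}|\sin(\pi kx)|.\tag{11}$$

These gaps are a Lipschitz output of a rotation of the circle.

**Proposition 2.** *The clock (11) is not rich. Nevertheless, it satisfies (8) whenever $s$ and $g$ are analytic near $W$, in any dimension.* ◁

The proof is in Appendix E. In particular, Theorem 2 applies to (11) whenever $s$, $u^\star$ and $\sigma$ are analytic.

## VI. Example

Consider

$$\dot x=u-w_1,\quad y=x,\qquad \dot w_1=\tfrac{2\pi}{T}w_2,\quad\dot w_2=-\tfrac{2\pi}{T}w_1,$$

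with $W$ the unit circle. Use (5), (7) with $\mathbf b=1$, $\kappa(x)=-x$, $\sigma(\eta)=\eta$, and a monotone saturation that is linear on a neighborhood of $[-1,1]$. Since $(F,G)$ is controllable and has order at least two, $\tau$ is linear and injective. The model set therefore contains an exact model.

Suppose that $\mathcal H$ contains the constant sequence $T$. This is the case for the clock $t_j=jT$, and almost surely for i.i.d. gaps with $T$ in their support. Choose $j_k\to\infty$ so that $T_{j_k+i}\to T$ for all $i$, and so that $t_{j_k}$ converges modulo $T$ to some $t^*$. Take $w_1(t)=\sin(2\pi(t-t^*)/T)$. We claim that *no bounded closed-loop solution satisfies $y\to0$, whatever $\mu$, $\Omega$, $\epsilon$ and $\ell$ are.*

If $y\to0$, then Barbalat's lemma gives $u-w_1\to0$. The saturation is thus eventually inactive, and (5) gives $\hat x\to0$ and $\hat\sigma+w_1\to0$. Also $u(t_{j_k+i})\to0$ for each $i$, so $\xi_2$, $\theta$ and $\psi$ tend to zero on the intervals $[t_{j_k},t_{j_k+1}]$. Hence $\dot{\hat\sigma}\to0$ on these intervals. This contradicts $\hat\sigma+w_1\to0$, since their lengths tend to a full period.

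Now take $t_j=jT+\delta\sin j$ with any $0<\delta\le T/4$, and take $\Omega=0$. Proposition 1 and Theorem 2 give $y\to0$ for small $\epsilon$ and large $\ell$. The same clock works for any other frequency of the exosystem.

## VII. Proof of Theorem 1

We first show that item 1 implies item 2, and that item 2 implies items 3 and 4. We then show that items 3 and 4 both fail when item 1 does.

### A. Sufficiency

Fix an exosystem and a function $g$ satisfying (3), and let $\mathcal A(w)$ be the companion matrix of (3). We use the maximum norm on $\mathbb R^m$ and take $\lambda>0$ with $|\mathcal A|\le\lambda$ on $W$. For $p=(w,\zeta)$ in the compact set $\mathcal P:=W\times\{|\zeta|=1\}$, let $\zeta_p=(v_p,\dot v_p,\dots,v_p^{(m-1)})$ solve

$$\dot\zeta_p=\mathcal A(\Phi_tw)\zeta_p,\qquad\zeta_p(0)=\zeta.\tag{12}$$

Then $e^{-\lambda|t|}\le|\zeta_p(t)|\le e^{\lambda|t|}$. Every signal $g(w(\cdot))$ is a multiple of some $v_p$. Define the set of aliased patterns

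$$X_g:=\{a\in\mathcal H:\ \text{for some }p\in\mathcal P,\ v_p(t_i(a))=0\text{ for all }i\in\mathbb Z\}.$$

This set is closed because $\mathcal P$ is compact. It satisfies $SX_g=X_g$, as one sees by moving $p$ along the flow and renormalizing.

**Lemma 2.** *If $X_g$ is empty, then (8) holds.*

*Proof.* We claim that, for some $n\ge1$,

$$\max_{|i|\le n}|v_p(t_{j+i}-t_j)|\ge1/n\qquad\text{for all }j\ge n,\ p\in\mathcal P.\tag{13}$$

Otherwise, for each $n$ there is a pair $(j_n,p_n)$ that violates (13). Along a subsequence, $p_n\to p$ and $T_{j_n+i}\to a_i$ for all $i$. Then $a\in X_g$, a contradiction.

Now let $v=g(w(\cdot))$ and $\zeta=(v,\dots,v^{(m-1)})$. By (13) and linearity,

$$|\zeta(t_{j+n})|\le n\max_{0\le i\le2n}|v(t_{j+i})|\qquad\text{for all }j\ge0.$$

Since $|v(t)|\le e^{\lambda|t-t_{j+n}|}|\zeta(t_{j+n})|$, (8) holds with $N=2n+1$ and $C=ne^{\lambda n\overline T}$. □

**Lemma 3.** *If $X_g$ is nonempty, then it is finite-dimensional.*

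*Proof.* Fix $n\ge1$ and let $I_n:=[0,n\overline T]$. The constants $k_1,k_2,k_3$ below do not depend on $n$. Gronwall's inequality, applied to (2) and (12), gives

$$|v_p(t)-v_{p'}(t)|\le e^{k_1n}|p-p'|\qquad\text{on }I_n.$$

Choose $h>0$ with $e^{\lambda h}\le3/2$, and split $I_n$ into at most $k_2n$ intervals of length at most $h$. On such an interval $I$, with left endpoint $t'$, we have $|\zeta_p(t)-\zeta_p(t')|\le|\zeta_p(t')|/2$. Hence there is $k<m$ such that

$$|v_p^{(k)}|\ge\tfrac12e^{-\lambda n\overline T}\qquad\text{on }I.\tag{14}$$

Set $d:=2^{-n-2}$ and $\beta:=d^me^{-\lambda n\overline T}/(4\,m!)$. Suppose that $|v_p|\le\beta$ at $k+1$ points of $I$ with mutual distances at least $d$. The mean value theorem for divided differences gives a point of $I$ at which

$$|v_p^{(k)}|\le(k+1)!\,\beta d^{-k}\le\tfrac14e^{-\lambda n\overline T},$$

contradicting (14). Thus there is a set $E_p$ of at most $k_2mn$ points such that every $t\in I_n$ with $|v_p(t)|\le\beta$ lies within $d$ of $E_p$.

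Since $\mathcal P$ is a bounded subset of a Euclidean space, it has a $\beta e^{-k_1n}$-dense subset with at most $e^{k_3n}$ elements. For each $a\in X_g$, some $p'$ in this subset satisfies $|v_{p'}(t_i(a))|\le\beta$ for $0\le i\le n$. Round each of these ticks to a nearest point of $E_{p'}$.

The result is a nondecreasing sequence of $n+1$ points of $E_{p'}$. For each $p'$ there are at most $2^{k_2mn+n+1}$ such sequences. Two patterns with the same rounded sequence have windows at distance at most $4d=2^{-n}$. Therefore $P(X_g,n)\le e^{k_3n}2^{k_2mn+n+1}$. □

If the clock is rich, Lemma 3 forces $X_g=\emptyset$, and Lemma 2 gives item 2. Item 3 follows at once from (8).

For item 4, let $\phi$ be any map of finite type such that $\phi(w(\cdot))$ is PE with constants $T',c$. For each unit vector $\theta$ and each $j$, some $t\in[t_j,t_j+T']$ satisfies $|\theta^\top\phi(w(t))|^2\ge c/T'$. Applying (8) on $W\times\mathbb S^{p-1}$ gives

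$$\sum_{i=j}^{j+N-1}|\theta^\top\phi(w(t_i))|^2\ge\frac{c\,e^{-2\lambda T'}}{T'C^2}.$$

### B. Necessity

The following lemma, proved in Appendix B, says that every finite-dimensional pattern set has a model inside some exosystem.

**Lemma 4.** *Let $X\subseteq J^{\mathbb Z}$ be a finite-dimensional pattern set. There is an exosystem with a phase $\varsigma:W\to\mathbb R/\mathbb Z$ such that:*

1. *$c\le\dot\varsigma\le1/\min J$ along all solutions, for some $c>0$;*
2. *$L^k(h\circ\varsigma)$ is Lipschitz for every $k\ge0$ and every smooth $h:\mathbb R/\mathbb Z\to\mathbb R$;*
3. *for each $a\in X$, some solution has $\varsigma=0$ at all the times $t_i(a)$.* ◁

Suppose that $\mathcal H$ contains a finite-dimensional pattern set $X$, and fix $a\in X$. The clock only approximates $a$, so we first build a finite-dimensional pattern set that contains exact pieces of the clock.

Choose $j_1<j_2<\cdots$ such that

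$$|T_{j_k+i}-a_i|\le2^{-k}\quad(0\le i<k),\qquad t_{j_{k+1}}-t_{j_k+k}\ge2k.$$

Call $t_{j_k},\dots,t_{j_k+k}$ the $k$-th *run*, and discard all other ticks. Divide each interval $[t_{j_k+k},t_{j_{k+1}}]$ into equal parts of length in $[1,2]$. This *filler* has at least $k$ gaps. Before the first run, add the filler $t_{j_1}-1,\,t_{j_1}-2,\dots$. Let $a'$ be the resulting two-sided gap sequence, with its origin at $t_{j_1}$, and let $X'$ be the closure of its shifts.

We count the windows of length $n$ in $a'$. Only $O(n^2)$ of them meet a run with $k\le n+2$. Every other window meets at most one run and one filler. It is thus a concatenation, in some order, of a constant piece and a piece within $2^{-n-3}$ of a window of $X$, either of which may be empty.

Specify the order, the splitting point, the constant up to $2^{-n}$, and the window of $X$ up to diameter $2^{-n-1}$. This determines the window up to diameter $2^{-n}$. Closures do not change diameters, so

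$$P(X',n)\le O(n^2)+O(n2^n)\,P(X,n+1).$$

Hence $X'$ is finite-dimensional.

Apply Lemma 4 to $X'$ and let $g:=\sin2\pi\varsigma$. The functions $g$ and $Lg$ have no common zero, so $g$ is of finite type by Lemma 1. Each signal $g(w(\cdot))$ is PE by the first item of Lemma 4. Along the solution associated with $a'$, translated in time by $t_{j_1}$, this signal vanishes on every run. Thus items 3 and 4 of Theorem 1 both fail. □

**Remark 3.** This loss of excitation occurs within the structure of [1]. Let $\chi_F$ be the characteristic polynomial of $F$. By controllability, there is a vector $c$ with $c^\top(zI-F)^{-1}G=1/\chi_F(z)$. Set $u^\star:=\chi_F(L)g$ and append $u^\star$ to the exosystem as a further coordinate $w'$. For the plant $\dot x=u-w'$ and the linear regressor $\sigma(\eta)=c^\top\eta$, uniqueness of bounded solutions gives $\phi=g$. ◁

**Remark 4.** The finite-type hypothesis cannot be removed. Given any clock, round its ticks to the grid $(\underline T/8)\mathbb Z$. The new gaps take finitely many values in $J=[\underline T/2,2\overline T]$. Apply Lemma 4 to the set of all sequences of these values. Along some solution, the phase is then within $1/8$ of zero at every original tick. If $h\not\equiv0$ is smooth and vanishes on $[-1/8,1/8]$, the signal $h\circ\varsigma$ is PE and all its samples are zero. ◁

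## VIII. Conclusion

For Lipschitz exosystems and signals of finite type, a clock is free of aliasing exactly when it is rich. An arbitrarily small almost periodic modulation makes a periodic clock rich, whereas i.i.d. gaps do not. With a rich clock and under the assumptions of Theorem 2, the bound of [1] becomes a bound in terms of the best available model.

Two questions remain open. One is to make $N$ and $C$ explicit for the clock (9). The other is to characterize the good clocks for smooth or analytic exosystems. In the analytic case, Proposition 2 shows that they form a strictly larger class.

## Appendix

### A. Proof of Lemma 1

In the second case, take $c_k:=L^mg\cdot L^kg\big/\sum_{i<m}(L^ig)^2$.

The first case uses the classical ascending chain argument (see, e.g., [19]). The ring of analytic germs at $w\in W$ is Noetherian. Hence, near $w$, some $L^{m_w}g$ is an analytic combination of the preceding derivatives. Applying $L$ repeatedly shows that the same holds, on the same neighborhood, for every $m\ge m_w$. By compactness, one $m$ works near every point of an open set $U\supset W$.

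By Theorem B for real analytic manifolds [20], [21], a function on $U$ that is locally an analytic combination of finitely many analytic functions on $U$ is globally such a combination. This gives (3). □

### B. Proof of Lemma 4

*Step 1: a multiscale code.* Let $\epsilon_k:=2^{-8\cdot2^k}$ for $k\ge0$. The set $X_{2^k}$ is a projection of $X_{8\cdot2^k}$. Hence there is an integer $Q$ such that each $X_{2^k}$ has an $\epsilon_k$-dense subset $D_k$ with at most $Q^{2^k}$ elements. Give the elements of $D_k$ distinct names in $\{1,\dots,Q\}^{2^k}$. Fix a rounding map $X_{2^k}\to D_k$ with error at most $\epsilon_k$.

A *code* $\nu$ consists, for each level $k\ge0$, of a partition of $\mathbb Z$ into consecutive blocks of length $2^k$, each carrying an element of $D_k$. We require that each block of level $k+1$ be the union of two blocks of level $k$, and that these carry the roundings of the two halves of its element.

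Write along each block the name of its element, and flag its first position. This gives symbols $\nu_i^k$, $i\in\mathbb Z$, in an alphabet of size $2Q$. The codes form a set $Y$ that is compact in the product topology and invariant under the shift $S$.

Concatenating the elements of level $k$ gives a sequence $a^k(\nu)\in J^{\mathbb Z}$, with $\sup_i|a_i^{k+1}-a_i^k|\le\epsilon_k$. Define $\Delta(\nu):=\lim_ka_0^k(\nu)\in J$.

Every $a\in X$ has a code with $a_i=\Delta(S^i\nu)$ for all $i$. To see this, round the blocks of $a$ of length $2^K$ aligned at the origin, and propagate the rounding down to level $0$. At level $k\le K$ the error is at most $\sum_{l\ge k}\epsilon_l$. A diagonal limit as $K\to\infty$ gives the code.

*Step 2: an embedding of $Y$.* We reveal the symbols in an order that discloses a bounded amount of information per stage. For $M\ge0$, set

$$R_k(M):=\min\{4(M-2^k),\ M+2^{k+1}\}.$$

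This is negative for $M<2^k$, and it equals $M+2^{k+1}$ for $M\ge2^{k+1}$. Write $\nu\sim_M\nu'$ if $\nu_i^k=\nu_i'^{\,k}$ whenever $|i|\le R_k(M)$. These relations are nested and separate points, and $\sim_0$ has a single class. They have three further properties.

(a) If $\nu\sim_{M+1}\nu'$, then $S^{\pm1}\nu\sim_MS^{\pm1}\nu'$. This follows from $R_k(M+1)\ge R_k(M)+1$.

(b) If $\nu\sim_M\nu'$ and $M\ge2$, then $|\Delta(\nu)-\Delta(\nu')|\le4^{1-M}$. Indeed, let $2^K\le M<2^{K+1}$. The two codes share the block of level $K-1$ that contains the origin. The difference is therefore at most $2\sum_{k\ge K-1}\epsilon_k\le4\epsilon_{K-1}\le4^{1-M}$.

(c) Each class of $\sim_M$ contains at most $n_0:=(2Q)^{11}$ classes of $\sim_{M+1}$. For $M=0$, only one symbol is revealed. For $2^K\le M<2^{K+1}$, passing to $M+1$ reveals at most one symbol of level $K+1$, eight of level $K$, two of level $K-1$, and none of higher level. A revealed symbol of level $k\le K-2$ has position $|i|\le M+1+2^{K-1}$. It is determined by the block of level $K-1$ that contains $i$. That block lies within the radius $M+1+2^K=R_{K-1}(M+1)$, so the symbol carries no further information.

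Number the classes of $\sim_{M+1}$ inside each class of $\sim_M$, and let $l_M(\nu)\in\{1,\dots,n_0\}$ be the number of the class of $\nu$. With $e_l$ the standard basis of $\mathbb R^{n_0}$, define

$$\iota(\nu):=\sum_{M\ge0}4^{-M}e_{l_M(\nu)}.$$

If $M$ is the largest integer with $\nu\sim_M\nu'$, then

$$\tfrac23\,4^{-M}\le|\iota(\nu)-\iota(\nu')|_\infty\le\tfrac43\,4^{-M}.$$

We identify $Y$ with the compact set $\iota(Y)\subset\mathbb R^{n_0}$. By (a) and (b), the maps $S$, $S^{-1}$ and $\Delta$ are Lipschitz on $Y$.

*Step 3: suspension.* Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac13,\frac13]$. On $Y\times\mathbb R$ define

$$E(\nu,\varsigma):=\Big(\cos2\pi\varsigma,\ \sin2\pi\varsigma,\ \sum_i\chi(\varsigma-i)S^i\nu,\ \sum_i\chi(\varsigma-i-\tfrac12)S^i\nu\Big).$$

Then $E(\nu,\varsigma+1)=E(S\nu,\varsigma)$, so the image $W$ of $E$ is compact.

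Two sufficiently close points of $W$ can be written as $E(\nu,\varsigma)$ and $E(\nu',\varsigma')$ with $\varsigma\in[-\frac14,\frac34]$ and $|\varsigma-\varsigma'|\le\frac1{12}$. Either their third or their fourth components then equal $\nu$ and $\nu'$. Hence

$$|\nu-\nu'|+|\varsigma-\varsigma'|\le c\,|E(\nu,\varsigma)-E(\nu',\varsigma')|.$$

It follows that every locally Lipschitz map on $Y\times\mathbb R$ that takes equal values at $(\nu,\varsigma+1)$ and $(S\nu,\varsigma)$ defines a Lipschitz map on $W$.

Let $\chi_1\ge0$ be smooth, supported in $(0,1)$, and of unit integral. Set

$$\varrho(\nu,\varsigma):=\min J+\sum_i\big(\Delta(S^i\nu)-\min J\big)\chi_1(\varsigma-i).$$

Then $s:=\varrho^{-1}\partial_\varsigma E$ is Lipschitz on $W$. By McShane's theorem, applied to each component, it extends to a Lipschitz vector field on the ambient space.

By uniqueness, the solutions starting in $W$ are $E(\nu,\varsigma(t))$ with $\dot\varsigma=1/\varrho$. This proves A1 and item 1. Item 2 holds because $L=\varrho^{-1}\partial_\varsigma$ and all $\varsigma$-derivatives of $\varrho$ are locally Lipschitz. Finally, the phase takes time $\int_i^{i+1}\varrho\,d\varsigma=\Delta(S^i\nu)$ to pass from $i$ to $i+1$. Together with Step 1, this gives item 3. □

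### C. Proof of Theorem 2

Let $R_j:=\sum_{i<j}\mu^{j-1-i}\phi(w(t_i))\phi(w(t_i))^\top$. Apply (8) to the samples $j-N,\dots,j-1$. By homogeneity in $\theta$, there is $C_1$ such that

$$|\theta^\top\phi(w(t))|^2\le C_1\,\theta^\top R_j\theta\tag{15}$$

for all $\theta$, all $j\ge N$ and all $t\in[t_j,t_j+\overline T+1]$.

Fix $\theta$ and let $e^2:=\max_W\varepsilon(\theta,\cdot)^2+\theta^\top\Omega\theta$. Then $\mathcal J_j(\theta_j)\le\mathcal J_j(\theta)\le e^2/(1-\mu)$. Since $(\theta-\theta_j)^\top\phi=\varepsilon(\theta_j,\cdot)-\varepsilon(\theta,\cdot)$, the triangle inequality gives

$$(\theta-\theta_j)^\top R_j(\theta-\theta_j)\le4e^2/(1-\mu).$$

Using (15) and taking the infimum over $\theta$ proves item 1 with $C_0=1+2\sqrt{C_1/(1-\mu)}$.

For item 2, let $(\xi^\star,\theta^\star)$ be the response of (7) to the ideal data, started at zero. We check the three conditions of Section II-B. The state $\xi^\star$ is uniformly bounded. The recursion for $\xi$ is a linear contraction driven by a locally Lipschitz function of the data, which gives the ISS property. The map $M\mapsto[M]_\epsilon$ is the projection onto the convex set $\{M\succeq\epsilon I\}$, so it is nonexpansive in the Frobenius norm. Hence

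$$|\vartheta(\xi)-\vartheta(\xi^\star)|\le\epsilon^{-1}|\xi_2-\xi_2^\star|+\epsilon^{-2}|\xi_2^\star|\,|\xi_1-\xi_1^\star|.$$

Thus (6) applies. It remains to show that, for small $\epsilon$ and $j\ge N$, the value of $\theta^\star$ between $t_j$ and $t_{j+1}$ minimizes $\mathcal J_j$.

This value is $[R_j+\Omega]_\epsilon^{-1}d_j$, where $d_j:=\sum_{i<j}\mu^{j-1-i}\phi(w(t_i))u^\star(w(t_i))$. The vector $d_j$ lies in the range of $R_j$, and hence in that of $R_j+\Omega$. So $\theta^\star$ solves the normal equations whenever all nonzero eigenvalues of $R_j+\Omega$ are at least $\epsilon$. If $\Omega\succ0$, it suffices to take $\epsilon I\preceq\Omega$.

If $\Omega=0$, integrating (15) gives $\mathcal G(w(t_j))\preceq C_1R_j$. If $\theta\in\ker\mathcal G(w(t_j))$, then $\theta^\top\phi(w(\cdot))$ vanishes on an interval. It therefore vanishes everywhere, and $\theta\in\ker R_j$. The two matrices thus have the same kernel, and A4 gives a uniform lower bound on the nonzero eigenvalues of $R_j$. Item 2 now follows from item 1 and (6). □

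### D. Proof of Proposition 1

Let $\rho_k:=2\delta_k\sin(\omega_k/2)>0$. The gaps are $T_j=T+\sum_k\rho_k\cos(j\omega_k+\omega_k/2)$. By Kronecker's theorem, $\mathcal H$ is minimal and consists of the sequences

$$a_i=T+\sum_k\rho_k\cos(x_k+i\omega_k),\qquad x\in(\mathbb R/2\pi\mathbb Z)^K.$$

Take a finite $K'\le K$ and freeze $x_k$ for $k>K'$. The Vandermonde matrix of the distinct numbers $e^{\pm\mathrm i\omega_k}$, $k\le K'$, is invertible. Hence $\mathcal H_{2K'}$ contains a smoothly embedded torus of dimension $K'$.

*Item 1.* For every $K'$ there is $c>0$ such that $P(\mathcal H,n)\ge c\,2^{nK'}$ for all $n\ge2K'$. So $\mathcal H$ is not finite-dimensional. By minimality, it contains no other pattern set.

*Item 2.* Let $\mathcal Q$ be the set of $(a,w)\in\mathcal H\times W$ such that $g(\Phi_{t_i(a)}w)=0$ for all $i$. If $\mathcal Q$ is empty, the argument for (13) gives an $n$ such that $\max_{|i|\le n}|g(w(t_{j+i}))|\ge1/n$ for all solutions and all $j\ge n$. Then (8) follows because $g$ is bounded.

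Otherwise, $\mathcal Q$ contains a minimal set $\mathcal Q_0$ of the homeomorphism $(a,w)\mapsto(Sa,\Phi_{a_0}w)$. It projects onto $\mathcal H$, since $\mathcal H$ is minimal. The set

$$M:=\{\Phi_tw:(a,w)\in\mathcal Q_0,\ 0\le t\le a_0\}$$

is compact and invariant. Every orbit in $\mathcal Q_0$ is dense in $\mathcal Q_0$, so every orbit in $M$ is dense in $M$. Thus $M$ is minimal.

For $0\le k\le m-2$, let

$$\Gamma_k:=\{(w,t)\in M\times\mathbb R:\ L^kg(\Phi_tw)=0\ne L^{k+1}g(\Phi_tw)\}.$$

By (3) and nondegeneracy, $g,\dots,L^{m-1}g$ have no common zero. So each $(w,t)\in M\times\mathbb R$ with $g(\Phi_tw)=0$ lies in some $\Gamma_k$. For points $(w,t)$ and $(w',t')$ of $\Gamma_k$ near a given point of $\Gamma_k$, the mean value theorem gives

$$c\,|t-t'|\le|L^kg(\Phi_{t'}w)|=|L^kg(\Phi_{t'}w)-L^kg(\Phi_{t'}w')|\le c'|w-w'|,\tag{16}$$

with $c,c'>0$. Hence $\Gamma_k$ is a countable union of graphs of Lipschitz functions of $w$.

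Let $Z_k:=\{w:(w,0)\in\Gamma_k\}$. Near a point of $Z_k\times\{0\}$, the map $Z_k\times\mathbb R\to M$ given by $(w,t)\mapsto\Phi_tw$ has a Lipschitz inverse. This follows from (16), because $(\Phi_tw,-t)\in\Gamma_k$. For any interval $I$ one has $\dim_H(Z\times I)\ge\dim_HZ+1$ [22]. Countable stability of $\dim_H$ then gives $\dim_HZ_k\le\dim_HM-1<K$ for each nonempty $Z_k$.

For $(a,w)\in\mathcal Q_0$, the point $w$ lies in $\bigcup_kZ_k$, and each $t_i(a)$ is one of countably many Lipschitz functions of $w$. Therefore $\dim_H\mathcal H_{2K}<K$. This is impossible, since $\mathcal H_{2K}$ contains a torus of dimension $K$.

*Item 3.* On a product of $K+1$ unit circles, with angles $x_0,\dots,x_K$, take

$$\dot x=\frac{(2\pi,\omega_1,\dots,\omega_K)}{T+\sum_k\delta_k\omega_k\cos x_k},\qquad g=\sin x_0.$$

The denominator is at least $T(1-\pi/4)>0$. The flow is a time change of an irrational linear flow, so it is minimal, and $g$ is nondegenerate. The solution from $x=0$ is $x=\varsigma\,(2\pi,\omega_1,\dots,\omega_K)$, where $t=T\varsigma+\sum_k\delta_k\sin(\omega_k\varsigma)$. At $t=t_j$ we have $\varsigma=j$, so $g=0$. □

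### E. Proof of Proposition 2

The function $\rho$ is Lipschitz and 1-periodic, so the clock is not rich by Section III-A. Its hull consists of the sequences $(T+\delta\rho(x+i\omega))_i$ and is minimal. By Lemma 2, it suffices to rule out $X_g=\mathcal H$.

Take the $c_k$ analytic, as in Lemma 1, and let $D:=n_w+m$. Then $v_p(t)$ is analytic near $\mathcal P\times\mathbb R$ in $\mathbb R^D\times\mathbb R$. For $p\in\mathcal P$, each zero of $v_p$ is a simple zero of some $v_p^{(k)}$. By the implicit function theorem, these zeros lie on countably many graphs of analytic functions of $p$.

Suppose that $X_g=\mathcal H$. Then $\mathcal H_{D+1}$ is covered by countably many analytic images of open subsets of $\mathbb R^D$. Each such image lies in a countable union of submanifolds of dimension at most $D$ (see [11, proof of Theorem 2]). Each submanifold is in turn covered by countably many compact pieces of $C^1$ hypersurfaces.

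Consider the curve $\gamma(x):=(T+\delta\rho(x+i\omega))_{0\le i\le D}$. By Baire's theorem, there are an open interval $I$ and a $C^1$ function $\Upsilon$ such that $\Upsilon(\gamma(x))=0$ and $\nabla\Upsilon(\gamma(x))\ne0$ for all $x\in I$.

The series for $\rho$ can be differentiated termwise from either side, by dominated convergence. The two one-sided derivatives at $x$ differ by $2\pi\sum_{k:\,kx\in\mathbb Z}k^{-2}$, which is nonzero exactly when $x$ is rational.

Let $x\in I$ be such that $x+i\omega$ is rational. Since $\omega$ is irrational, only the $i$-th component of $\gamma$ has a corner at $x$. Subtracting the one-sided derivatives of $\Upsilon\circ\gamma$ gives $\partial_i\Upsilon(\gamma(x))=0$. Such points are dense in $I$ for each $i$. By continuity, $\nabla\Upsilon\circ\gamma=0$ on $I$, a contradiction. □
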